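\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}

\newcommand{\spell}[1]{\overline{#1}}
\newcommand{\yield}{\mathcal{Y}}
\newcommand{\DL}{\operatorname{D}}
\newcommand{\START}{\mathsf{START}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\tid}{\tau_{\mathrm{id}}}
\newtheorem{theorem}{Theorem}

\title{In-Context Learning as Halving:\\ A Short Proof of the Hahn--Goyal Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Language models can pick up a task from examples placed in their context.
Hahn and Goyal showed that the ideal next-token predictor for a compositional grammar has this ability: its average number of errors is controlled by the description length of the task and the cost of repetition in the grammar.
Their proof adapts the relative-entropy analysis of Solomonoff induction.
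We give a direct counting proof.
Weigh each completed prompt by its frequency in the corpus, and double the weight once for every error made on it.
The total weight cannot grow when an example is appended, and the grammar keeps each frequency from being small.
These two facts yield the theorem, together with an exponential tail bound on the number of errors.
\end{abstract}

A language model that is shown a few input--output pairs can often supply the output for a new input \citep{brown}.
Theories of this \emph{in-context learning} (ICL) ask which properties of the pretraining distribution make it possible.
\citet{xie} gave an answer for mixtures of hidden Markov models.
\citet{hg} gave one for a broad class of grammars, in which new tasks can be assembled from familiar operations.
Their main result (their Theorem~1) says that, over $n$ examples of a function $\phi$, the ideal predictor makes $\mathcal{O}(R_n+\DL[\tau_\phi])$ errors on average.
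Here $\DL[\tau_\phi]$ is the size of a derivation tree for $\phi$, and $R_n$ is the cost of repeating an operation $n$ times.

The statement counts errors, but its proof passes through cross-entropy and Kullback--Leibler (KL) divergence.
We show that the errors can be counted directly, by running the classical halving argument on all input sequences at once.
This note provides
\begin{enumerate}
\item a self-contained proof of the theorem, in which a one-line induction replaces the information-theoretic analysis,
\item a stronger conclusion from the same argument: a bound on the mean of $2^{\text{errors}}$, with explicit constants.
\end{enumerate}

\section{A Learnability Bound by Counting}

\subsection{Setup}

The framework is that of \citet[Section~1.1 and Appendix~F]{hg}. We recall all of it that we use. Logarithms are natural unless a base is shown.

\paragraph{World Model.}
Fix a finite set $\Omega$ of objects and a finite alphabet $\Sigma$.
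Each object $a$ has its own name $\spell{a}\in\Sigma$, and tuples are spelled letter by letter.\footnote{That distinct objects have distinct names is tacit in \citet{hg}, whose proof identifies an input with the symbol naming it. Otherwise a prompt need not determine its answer.}
Let $S_m$ be the set of sequences of $m$ pairwise distinct objects.

\paragraph{Document Generation.}
A \emph{Compositional Attribute Grammar} (CAG) pairs a probabilistic context-free grammar (PCFG) with a yield map $\yield$.
Every terminal and nonterminal has an \emph{arity}, and a derivation tree has the arity of its root.
A lone terminal counts as a tree.
A tree $\tau$ of arity $j$, attributes $\xi\in\Omega^j$ and a random source $r$ give a string $\yield(\tau,\xi,r)\in\Sigma^*$.
On terminals, $\yield$ is unrestricted.
At a node $\psi[\tau_1,\dots,\tau_\ell]$ with production rule $\psi$, the source splits into independent sources $r_0,r_1,\dots$.
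The triple $(\psi,\xi,r_0)$ selects a finite list of children, with repeats allowed, and attributes for each entry.
The $i$th entry is evaluated with $r_i$, and the results are concatenated.

A document is the yield of a tree drawn from the PCFG with root $\START$, a nonterminal of arity zero.
Write $p(d)$ for the probability of the document $d$, and $\DL[\tau]$ for the number of nodes of $\tau$.
Fix $\rho>0$ such that every production rule has probability at least $e^{-\rho}$.
A tree $\tau$ rooted at $\START$ contains at most $\DL[\tau]$ rule applications, so
\begin{equation}\label{eq:prior}
P(\tau\mid\START)\ge e^{-\rho\DL[\tau]}.
\end{equation}

\paragraph{Regularity Assumptions.}
We need the following part of the assumptions in \citet[Appendix~F.2]{hg}.
\begin{enumerate}
\item[(A1)] \emph{Projection and constants.} There are trees $\tid$ and $\tau_s$ ($s\in\Sigma$) of arity one whose yields on the attribute $a$ are always $\spell{a}$ and $s$, respectively.
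\item[(A2)] \emph{Concatenation.} For trees $\tau_1,\tau_2$ of equal arity, some rule $\psi$ satisfies
$\yield(\psi[\tau_1,\tau_2],\xi,r)=\yield(\tau_1,\xi,r_1)\,\yield(\tau_2,\xi,r_2)$.
\item[(A3)] \emph{Reachability.} There are $c_0,c_1>0$ such that each nonterminal of arity zero is the root of a subtree in some tree rooted at $\START$, where at most $c_0$ nodes lie outside the subtree, and computing the yield of the whole tree evaluates the subtree with probability at least $c_1$.
\item[(A4)] \emph{Finite mean length.} $\E[|d|]:=\sum_d p(d)\,|d|<\infty$.
\end{enumerate}

\paragraph{Iteration Complexity.}
Let $\theta$ be a tree of arity $j+1$ and let $x\in S_n$.
A tree $\tau$ of arity $j$ \emph{repeats $\theta$ along $x$ with probability $p_\tau>0$} if, for every $\xi\in\Omega^j$, with probability at least $p_\tau$ the string $\yield(\tau,\xi,r)$ has an infix distributed as
\[
\yield(\theta,\langle x_1,\xi\rangle,r_1)\cdots\yield(\theta,\langle x_n,\xi\rangle,r_n).
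\]
We only use this for $\theta$ of arity one with deterministic yield. It then says that one fixed string occurs in the yield of $\tau$ with probability at least $p_\tau$.
Let $R_n^*$ be the least number such that, for all $\theta$ and $x$, some such $\tau$ satisfies
\begin{equation}\label{eq:rn}
\DL[\tau]\le R_n^*+\DL[\theta]+\frac1\rho\log\bigl(p_\tau\,|S_n|\bigr).
\end{equation}
(If no number works, then $R_n^*=\infty$ and there is nothing to prove.)
The Iteration Complexity $R_n$ of \citet{hg} is defined with $\binom{|\Omega|}{n}$ in place of $|S_n|=n!\binom{|\Omega|}{n}$. Thus
\begin{equation}\label{eq:compare}
R_n=R_n^*+\frac1\rho\log n!\ \ge\ R_n^*,
\end{equation}
and an upper bound in terms of $R_n^*$ implies the same bound in terms of $R_n$.

\subsection{Learnability Bound}

The \emph{weight} of a nonempty string $w\in\Sigma^*$ is its expected number of occurrences in a document:
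\[
W(w):=\sum_d p(d)\,\#_d(w).
\]
The ideal predictor assigns probability $M(\sigma\mid w)=W(w\sigma)/W(w)$ to the next symbol $\sigma\in\Sigma$.
(The boundary markers that Hahn and Goyal add to documents do not affect these counts.)
For a longer continuation $u$, the product of these probabilities telescopes to
\begin{equation}\label{eq:M}
M(u\mid w)=W(wu)/W(w).
\end{equation}
A tree $\tau_\phi$ \emph{expresses} $\phi:\Omega\to\Omega^k$ if $\yield(\tau_\phi,\langle a\rangle,r)=\spell{\phi(a)}$ for all $a$ and $r$.

\begin{theorem}[Single-Step Prompting]\label{thm}
Consider a CAG satisfying (A1)--(A4).
Let $\tau_\phi$ express $\phi:\Omega\to\Omega^k$, let $s\in\Sigma$, and let $1\le n\le|\Omega|$.
Given $x\in S_n$, in round $m=1,\dots,n$ the predictor receives
\[
P_m=\spell{x_1\phi(x_1)}\,s\,\cdots\,\spell{x_{m-1}\phi(x_{m-1})}\,s\,\spell{x_m}
\]
and answers with any $\omega\in\Sigma^k$ maximizing $M(\omega s\mid P_m)$.
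Let $\err(x)$ be the number of rounds in which $\omega\ne\spell{\phi(x_m)}$.
For $x$ uniform on $S_n$,
\begin{equation}\label{eq:moment}
\E\bigl[2^{\err(x)}\bigr]\le C\,e^{\rho(R_n^*+\DL[\tau_\phi])},
\qquad\text{where}\quad
C:=\frac{\E[|d|]}{c_1}\,e^{\rho(c_0+\DL[\tid]+\DL[\tau_s]+4)}.
\end{equation}
Consequently,
\begin{equation}\label{eq:mean}
\E[\err(x)]\ \le\ B:=\frac{\rho}{\log 2}\bigl(R_n^*+\DL[\tau_\phi]\bigr)+\log_2 C.
\end{equation}
\end{theorem}

Appendix~\ref{app} contains the complete proof.

\paragraph{Remarks.}
By (\ref{eq:compare}), inequality (\ref{eq:mean}) gives the bound $\mathcal{O}(R_n+\DL[\tau_\phi])$ of \citet[Theorem~1]{hg}.
As in their proof, $\mathcal{O}(\cdot)$ absorbs a factor and an additive term.
These involve only $\rho$, $c_0$, $c_1$, $\E[|d|]$ and the sizes of the two trees in (A1), which their proof also treats as fixed.
There is no other dependence on $|\Omega|$, $\phi$ or $n$.

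The first inequality says more than the second. By Markov's inequality, for every $t\ge0$, at most a fraction $2^{-t}$ of the input sequences lead to $B+t$ or more errors.

\paragraph{Proof Intuition.}
When the predictor errs, a wrong answer is at least as frequent as the right one.
Appending the right answer therefore discards at least half of the weight of the prompt.
Applied to a single sequence, this observation only bounds the errors by about $B+\log_2|S_n|$, because weight is also lost whenever an input is appended.
But the weight lost at an input is exactly what the other possible inputs have to share.
Summing over all sequences keeps track of that weight, and the term $\log_2|S_n|$ cancels.

\paragraph{Role of the Normalization.}
Hahn and Goyal use $\binom{|\Omega|}{n}$ as the number of input sequences, both in their examples and in their proof, so $R_n^*$ appears to be the quantity they intend.
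For instance, if every $\theta$ can be placed under a rule that loops over a uniform element of $S_n$, then $R_n^*\le1$.
The distinction matters.
Since $2^{\err}\ge1$, taking $\tau_\phi=\tid$ in (\ref{eq:moment}) gives $R_n^*\ge-\DL[\tid]-\rho^{-1}\log C$.
Hence $R_n\ge\rho^{-1}\log n!-\mathcal{O}(1)$, and a bound of order $R_n$, read literally, is no better than $\err\le n$.
Theorem~\ref{thm} covers both the literal statement and the stronger intended one.

\subsection{Comparison to \citet{hg}}

Both proofs begin by showing that a correctly completed prompt has substantial weight.
The tree used for this is due to Hahn and Goyal, and we construct it again in full.
The proofs differ in how they get from there to the number of errors.

The original argument (their Appendix~F.4) introduces a second distribution, on completed prompts, along with its marginals and conditionals.
It rewrites the cross-entropy of the answers as a log-likelihood ratio and adds a nonnegative KL divergence for each input position.
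It then merges all terms by the chain rule, bounds the resulting ratio, and converts cross-entropy into zero-one loss.
Only in that last step does it use that an error leaves the right answer with probability at most $1/2$.

We start from this fact, which makes the second distribution, the KL terms, the chain rule and the intermediate loss unnecessary.
In their place we use one property of occurrence counts: the continuations of a string weigh no more, in total, than the string itself.
The exponential bound (\ref{eq:moment}) follows by adding up such inequalities, and convexity enters once, to pass to the mean.
The cross-entropy bound obtained along the way in the original proof is also recovered; see the remark in Appendix~\ref{app}.

\section{Discussion and Related Work}

\paragraph{Mistake Bounds.}
Charging a factor of two for each error is the halving argument of \citet{bf} and \citet{littlestone}.
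Summing weights over the levels of a prefix tree is the argument behind the inequality of \citet{kraft}.
Our proof combines the two, and we claim neither as new.
The tail bound is a counterpart, for errors, of the no-hypercompression inequality for code lengths \citep{barron}.

\paragraph{Algorithmic Information Theory.}
The original proof is the only earlier proof of the theorem that we know.
It follows the convergence theorem of \citet{solomonoff}, as presented by \citet{lv}.
General guarantees for Bayesian prediction of random sequences, including the error bounds of \citet{hutter} and the recent analyses of \citet{jeon} and \citet{lt}, likewise go through log loss or relative entropy.

Closer to our argument is work on predicting selected positions of a sequence, such as labels that alternate with inputs \citep{lhg,bk}.
In particular, \citet[Section~2]{bk} push weight forward along the forced edges of a tree, an operation related to our doubling of the weight after an error.
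These papers study the universal semimeasure on individual input sequences. The averaging over inputs in Theorem~\ref{thm} allows a much shorter argument.

\paragraph{Limitations.}
Like the original, Theorem~\ref{thm} concerns the ideal predictor and random inputs.
It gives no guarantee for a model trained on finite data.
We do not treat the chain-of-thought theorem of \citet{hg} or their extension to stochastic functions.

\section{Conclusion}

The Hahn--Goyal bound rests on two facts about frequencies in the corpus.
The grammar gives every correctly completed prompt a minimum frequency, and these frequencies have a bounded sum even after being doubled for each error.
Comparing the two bounds the mean number of errors and its tail.

\begin{thebibliography}{14}

\bibitem[Barron(1985)]{barron}
Andrew R. Barron. \emph{Logically Smooth Density Estimation}. PhD thesis, Stanford University, 1985.

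\bibitem[Barzdin and Freivalds(1972)]{bf}
J. M. Barzdin and R. V. Freivalds. On the prediction of general recursive functions. \emph{Soviet Mathematics Doklady}, 13:1224--1228, 1972.

\bibitem[Bauwens and Kuznetsov(2026)]{bk}
Bruno Bauwens and German Kuznetsov. Solomonoff induction of selected bits and online classification. arXiv:2610.18632, 2026.

\bibitem[Brown et~al.(2020)]{brown}
Tom B. Brown et al. Language models are few-shot learners. In \emph{NeurIPS}, 2020.

\bibitem[Hahn and Goyal(2023)]{hg}
Michael Hahn and Navin Goyal. A theory of emergent in-context learning as implicit structure induction. arXiv:2303.07971, 2023.

\bibitem[Hutter(2001)]{hutter}
Marcus Hutter. New error bounds for Solomonoff prediction. \emph{Journal of Computer and System Sciences}, 62(4):653--667, 2001.

\bibitem[Jeon et~al.(2024)]{jeon}
Hong Jun Jeon, Jason D. Lee, Qi Lei, and Benjamin Van Roy. An information-theoretic analysis of in-context learning. arXiv:2401.15530, 2024.

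\bibitem[Kraft(1949)]{kraft}
Leon G. Kraft. \emph{A Device for Quantizing, Grouping, and Coding Amplitude-Modulated Pulses}. Master's thesis, MIT, 1949.

\bibitem[Lattimore et~al.(2011)]{lhg}
Tor Lattimore, Marcus Hutter, and Vaibhav Gavane. Universal prediction of selected bits. arXiv:1107.5531, 2011.

\bibitem[Li and Teng(2026)]{lt}
Qian Li and Shang-Hua Teng. Approximate Solomonoff induction: On the robustness of learned universal predictors. arXiv:2610.29289, 2026.

\bibitem[Li and Vit{\'a}nyi(2008)]{lv}
Ming Li and Paul Vit{\'a}nyi. \emph{An Introduction to Kolmogorov Complexity and Its Applications}. Springer, third edition, 2008.

\bibitem[Littlestone(1988)]{littlestone}
Nick Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 2:285--318, 1988.

\bibitem[Solomonoff(1978)]{solomonoff}
Ray J. Solomonoff. Complexity-based induction systems: Comparisons and convergence theorems. \emph{IEEE Transactions on Information Theory}, 24(4):422--432, 1978.

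\bibitem[Xie et~al.(2022)]{xie}
Sang Michael Xie, Aditi Raghunathan, Percy Liang, and Tengyu Ma. An explanation of in-context learning as implicit Bayesian inference. In \emph{ICLR}, 2022.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm}}\label{app}

For $x\in S_m$, write
$Q(x):=\spell{x_1\phi(x_1)}\,s\cdots\spell{x_m\phi(x_m)}\,s$
for the correctly completed prompt.
For $m=0$ this is the empty string $\epsilon$, and we set $W(\epsilon):=\E[|d|]$, counting one occurrence of $\epsilon$ before each symbol of a document.

\paragraph{Bounding Each Weight from Below.}
Joining $\tid$, $\tau_\phi$ and $\tau_s$ by (A2) gives a tree $\theta$ that yields $\spell{a\phi(a)}\,s$ on the attribute $a$, with
$\DL[\theta]=\DL[\tid]+\DL[\tau_\phi]+\DL[\tau_s]+2$.
Fix $x\in S_n$.
By the definition of $R_n^*$, there is a tree $\tau$ of arity zero that satisfies (\ref{eq:rn}) and whose yield contains $Q(x)$ with probability at least $p_\tau$.

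Substitute $\tau$ for the subtree with the same root in (A3).
(If $\tau$ is a lone terminal, substitute its concatenation with itself, which has two more nodes.)
This gives a tree rooted at $\START$ with at most $\DL[\tau]+c_0+2$ nodes.
Whether the subtree is evaluated is decided at its ancestors, and its first evaluation uses fresh randomness.
So the yield of the whole tree contains $Q(x)$ with probability at least $c_1p_\tau$.
By (\ref{eq:prior}) and then (\ref{eq:rn}),
\begin{equation}\label{eq:lower}
W(Q(x))\ \ge\ c_1\,p_\tau\,e^{-\rho(\DL[\tau]+c_0+2)}\ \ge\ \frac{\delta}{|S_n|},
\qquad \delta:=c_1\,e^{-\rho(R_n^*+\DL[\theta]+c_0+2)}.
\end{equation}
In particular, each $P_m$ has positive weight, being a prefix of $Q(x)$.

\paragraph{Bounding the Total Weight from Above.}
An occurrence of a string $w$ has at most one continuation of each length $j\ge1$, so
\begin{equation}\label{eq:split}
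\sum_{u\in\Sigma^j}W(wu)\le W(w).
\end{equation}
Call round $m$ \emph{lost} if $W(P_m\omega s)\ge W(P_m\spell{\phi(x_m)}s)$ for some wrong answer $\omega\in\Sigma^k$.
This depends only on $x_1,\dots,x_m$.
For $x\in S_m$, let $L(x)$ count the lost rounds among $1,\dots,m$.
By (\ref{eq:M}), $\err\le L$ on $S_n$, however ties are broken.

Let $x\in S_{m-1}$, and extend it by an object $a$ not in $x$.
The prompt in round $m$ is $Q(x)\spell{a}$.
By (\ref{eq:split}), its completion $Q(xa)$ has at most the weight of the prompt, and at most half of it if the round is lost.
Using this, and then (\ref{eq:split}) for the distinct symbols $\spell{a}$,
\begin{equation}\label{eq:step}
\sum_{a\notin x}2^{L(xa)}\,W(Q(xa))
\ \le\ 2^{L(x)}\sum_{a\notin x}W(Q(x)\spell{a})
\ \le\ 2^{L(x)}\,W(Q(x)).
\end{equation}
Hence $\sum_{x\in S_m}2^{L(x)}W(Q(x))$ does not increase with $m$. At $m=0$ it equals $\E[|d|]$.

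\paragraph{Bounding the Errors.}
Together with (\ref{eq:lower}), this gives
\[
\frac{\delta}{|S_n|}\sum_{x\in S_n}2^{\err(x)}
\ \le\ \sum_{x\in S_n}2^{L(x)}\,W(Q(x))
\ \le\ \E[|d|].
\]
Dividing by $\delta$ proves (\ref{eq:moment}).
Since $2^{\E[\err]}\le\E[2^{\err}]$ by convexity, (\ref{eq:mean}) follows. \qed

\paragraph{Remark.}
If $L(x)$ is taken to be the summed cross-entropy $-\sum_{i\le m}\log_2 M(\spell{\phi(x_i)}s\mid P_i)$ instead, the first inequality in (\ref{eq:step}) becomes an equality by (\ref{eq:M}).
The same lines then show that the summed cross-entropy over $n$ rounds also has mean at most $B$.

\end{document}
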